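# The Optimal Limiting Angle for Binary Discrimination of High Dimensional Data with Unknown Stationary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the sample sizes $m$ and $n$ are fixed and that the class means are at a distance of order $d^{1/2}$. It is known that Support Vector Machine, Mean Difference, Distance Weighted Discrimination and Maximal Data Piling then miss the direction of the mean difference by a common positive angle as the dimension $d$ grows. We consider noise that is a stationary $\rho$-mixing sequence with finite fourth moment. When the empirical distribution of the mean difference has an ergodic limit, we find the smallest limiting angle that any method can guarantee, and we give one method that attains it without knowing the law of the noise or of the signal. The method needs an arbitrarily slow bound on the mixing rate and three observations in total; two are not enough. It is asymptotically never worse than the four classical methods. For $m+n\ge3$ these are minimax if and only if the noise is Gaussian. For independent noise entries we obtain the exact minimax angle. With exponential noise, it is the classical formula with $1/m+1/n$ replaced by $1/m^2+1/n^2$.

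## 1 Introduction

Hall et al. (2005) and Ahn et al. (2007) showed that high dimension, low sample size (HDLSS) data approach the vertices of a regular simplex as the dimension grows. This geometric representation has been used to study Mean Difference (MD), Support Vector Machine (SVM; Vapnik (1995)), Distance Weighted Discrimination (DWD; Marron et al. (2007)) and Maximal Data Piling (MDP; Ahn and Marron (2010)).

Bolivar-Cime and Marron (2013) compared the normal vectors of these methods with the difference $v_d$ of the class means for Gaussian data. Bolivar-Cime and Cordova-Rodriguez (2018) extended the comparison to general data with a geometric representation. If $\|v_d\|d^{-1/2}\to c\in(0,\infty)$ and the average noise variance is $\sigma^2$, all four angles converge to

$$\theta_0=\arccos\frac{c}{(\gamma\sigma^2+c^2)^{1/2}},\qquad \gamma=\frac1m+\frac1n. \tag{1}$$

Since (1) depends neither on the method nor on the shape of the noise, it may look like a limitation of the problem itself. The available optimality results do not decide this. Hall and Pham (2010) treat the order of the separation needed for classification. Mai and Liao (2019) and Huang and Yang (2019) compare loss functions when the sample size is proportional to $d$.

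We study the question for stationary $\rho$-mixing noise with finite fourth moment and any fixed sample sizes with $m+n\ge3$. We construct a method, Fourier Regression Discrimination (FRD), whose tuning depends only on an upper bound for the mixing rate. It has the following properties.

1. When $v_d$ has an ergodic limit in the sense of Section 2.2, FRD attains the smallest angle that any method can guarantee, including methods that know the laws of the noise and of the signal.
2. Its limiting angle is at most $\theta_0$. It is strictly smaller unless the noise and the limit of $v_d$ are centered Gaussian processes with proportional covariances.
3. For every non-Gaussian noise, the improvement is uniform over all $v_d$ with $\|v_d\|d^{-1/2}\to c$. FRD is exactly minimax for independent entries and for Gaussian noise.
4. Its error rates tend to zero for every $c>0$.

The closest earlier work belongs to compound decision theory (Robbins (1951)). With known noise, a method can match the best rule in a large class for each signal. See Jiang and Zhang (2009) for Gaussian noise, Greenshtein and Park (2009) for an application to classification, and Weissman et al. (2005) and Zhang and Weissman (2005) for discrete channels.

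For unknown noise, Johns (1957) and Ignatiadis et al. (2023) regress a held-out replicate on the others. The latter authors allow the noise law to vary between independent variables, which we do not. Their benchmark is built from Bayes rules with one replicate fewer, and in general it falls short of the full Bayes rule. FRD loses no observation and allows dependent variables and deterministic means.

The noise law can also be estimated from repeated measurements (Kotlarski (1967), Li and Vuong (1998)). This requires conditions on the zeros of characteristic functions or on tails; see Evdokimov and White (2012). We borrow from this literature the estimator of the logarithmic derivative of a characteristic function, and use it in the prior-free identity of Raphan and Simoncelli (2011). The new observation is that the correlations needed to learn the direction are small at the frequencies where this estimator is unstable. They can therefore be estimated uniformly, even if the noise law is not identifiable.

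Section 2 describes the data. Section 3 presents the method and the results on its normal vector. Section 4 treats misclassification and Section 5 gives examples. The proofs are in Section 6 and the conclusions in Section 7.

## 2 High dimensional data with stationary noise

### 2.1 The model and its geometric representation

Let $N=m+n$. We observe

$$X_i=\mu_d+v_d+Z_i\quad(i\le m),\qquad Y_j=\mu_d+Z_{m+j}\quad(j\le n),$$

where $\mu_d,v_d\in\mathbb R^d$ are unknown and $\|v_d\|d^{-1/2}\to c\in(0,\infty)$. We also write $W_1,\dots,W_N$ for these observations, in this order. The vectors $Z_a$ are independent copies of the terms $1,\dots,d$ of a sequence $Z=(Z^{(k)})_{k\in\mathbb Z}$ with the following properties.

**(a)** $Z$ is strictly stationary, with mean zero, variance $\sigma^2>0$ and finite fourth moment.

**(b)** $Z$ is $\rho$-mixing. That is, the largest correlation $\rho(h)$ between a square integrable function of $(Z^{(k)})_{k\le0}$ and one of $(Z^{(k)})_{k\ge h}$ tends to zero.

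No density, symmetry or condition on the characteristic function is assumed.

By Lemma 6.1 below, $\|Z_a\|^2/d\to\sigma^2$ and $\|Z_a-Z_b\|^2/d\to2\sigma^2$ in probability for $a\ne b$, and $\operatorname{var}\langle Z_a,v_d\rangle=o(d\|v_d\|^2)$. These are the hypotheses of Theorem 3.1 of Bolivar-Cime and Cordova-Rodriguez (2018), which states that the angles between $v_d$ and the normal vectors of MD, SVM, DWD and MDP converge in probability to $\theta_0$. That theorem takes $\mu_d=0$, but the four normal vectors do not depend on $\mu_d$.

By a *method* we mean any sequence of measurable, possibly randomized, functions $w_d$ of the data with values in $\mathbb R^d$. Its angle with $v_d$ is taken to be $\pi/2$ if $w_d=0$. We put

$$u=\overline X-\overline Y,\qquad e=u-v_d.$$

### 2.2 Limit processes of the means

Extend $v_d$ by zeros outside $\{1,\dots,d\}$ and let $J_d$ be uniform on this set. We say that $v_d$ has the *limit process* $V$ if $(v_d^{(J_d+k)})_{k\in\mathbb Z}$ converges in distribution to $V$ in $\mathbb R^{\mathbb Z}$. Then $V$ is stationary and $E(V^{(0)})^2\le c^2$. By Markov's inequality these laws are tight, so every subsequence of $(v_d)$ has a further subsequence with a limit process. Limit processes of the pair $(\mu_d,v_d)$ are defined in the same way.

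We distinguish two cases.

- **Case I.** The vector $v_d$ has the limit process $V$, and $\mu_d$ is arbitrary.
- **Case II.** The pair $(\mu_d,v_d)$ has the limit process $(U,V)$. This includes $\mu_d=0$.

In the *limit experiment* we have the infinite sequences $W_a=U+V\,1\{a\le m\}+Z_a$, where the noise is independent of $(U,V)$, and $U=0$ in Case I. Let $\mathcal F$ be the $\sigma$-field generated by the differences $W_a-W_N$ in Case I, and by $W_1,\dots,W_N$ in Case II. Define

$$R=E\big(V^{(0)}-E[V^{(0)}\mid\mathcal F]\big)^2,\qquad \theta=\arcsin(R^{1/2}/c). \tag{2}$$

In Case I we write $R(V)$ and $\theta(V)$. The values in Case II are no larger than these.

## 3 Asymptotic behavior of the normal vectors

### 3.1 The method

Suppose that $N\ge3$, and label the classes so that $m\ge2$. We would like to regress $v_d$ on local functions of the data. This requires only the inner products of $v_d$ with the regressors, and we shall estimate those.

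Fix an integer $q\ge0$ with $2q<d$, and let $K=\{q+1,\dots,d-q\}$. For a vector $x$ put

$$x^{[k]}=(x^{(k-q)},\dots,x^{(k+q)}),\qquad A[x]=\frac1d\sum_{k\in K}x^{(k)}.$$

Products of vectors are taken entrywise. A *frequency* is a tuple $t=(t_1,\dots,t_N)$ of real vectors indexed by $\{-q,\dots,q\}$. For a frequency $t$ and one such vector $s$, define

$$f_t^{(k)}=\exp\Big(\mathrm i\sum_{a=1}^N\langle t_a,W_a^{[k]}\rangle\Big),\qquad g_s^{(k)}=\exp\big(\mathrm i\langle s,X_1^{[k]}-X_2^{[k]}\rangle\big)$$

for $k\in K$, and set the other entries to zero. With $S=X_1-Y_1$, let

$$r(s)=A[g_s],\qquad p(s)=A[Sg_s]-A[S]A[g_s],\qquad \widehat\psi(s)=p(s)/r(s).$$

Given a threshold $\delta\in(0,1]$, we estimate $A[v_df_t]$ by

$$\widehat b(t)=\begin{cases}A[Sf_t]-\{\widehat\psi(t_1)-\widehat\psi(t_{m+1})\}A[f_t],&\text{if }\min(|r(t_1)|,|r(t_{m+1})|)\ge\delta,\\[2pt] 0,&\text{otherwise.}\end{cases} \tag{3}$$

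We estimate $\langle v_d,u\rangle/d$ by $\widehat b_0=\|u\|^2/d-\gamma\widehat\sigma^2$, where $\widehat\sigma^2=\|X_1-X_2\|^2/(2d)$.

Choose finitely many frequencies $t^j$ and weights $\nu_j>0$ with $\sum_j\nu_j\le1$. Let $\Phi$ be the matrix with columns $u$, $\nu_j^{1/2}\operatorname{Re}f_{t^j}$ and $\nu_j^{1/2}\operatorname{Im}f_{t^j}$. Let $\widehat b$ have the corresponding entries $\widehat b_0$, $\nu_j^{1/2}\operatorname{Re}\widehat b(t^j)$ and $\nu_j^{1/2}\operatorname{Im}\widehat b(t^j)$. For $\lambda>0$, the normal vector is

$$\widehat w=\Phi\widehat\beta,\qquad \widehat\beta=(\Phi^\top\Phi/d+\lambda I)^{-1}\widehat b. \tag{4}$$

Our first result is not asymptotic. Put

$$\varepsilon^2=\frac1d\Big(4q+1+2\sum_{h=1}^d\rho(h)\Big).$$

**Theorem 3.1** *Assume (a), (b) and $m\ge2$. Suppose that $E(Z^{(0)})^4\le M^2$ and $\|v_d\|^2\le Md$. Then*

$$\frac{\|\widehat w-v_d\|^2}d+\lambda\|\widehat\beta\|^2\le\min_\beta\Big\{\frac{\|\Phi\beta-v_d\|^2}d+\lambda\|\beta\|^2\Big\}+\Xi,\qquad E\,\Xi\le\frac C\lambda\Big(\delta+\frac{\varepsilon^2}{\delta^2}\Big),$$

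*where $\Xi\ge0$ and $C$ depends only on $M$.*

The constant does not depend on the frequencies, on $\mu_d$ or on the shape of the noise. For independent entries and fixed $q$, the choice $\delta=d^{-1/3}$ and $\lambda=d^{-1/6}$ gives an excess loss of order $(1+\|\beta\|^2)d^{-1/6}$ over every rule $\Phi\beta$.

For the asymptotic results we fix an enumeration $t^1,t^2,\dots$ of all frequencies indexed by $\mathbb Z$ whose entries are rational and almost all zero. **FRD** is the method (4) with $q=\lfloor d^{1/2}\rfloor$, with those of $t^1,\dots,t^d$ that are supported in $\{-q,\dots,q\}$, and with $\nu_j=2^{-j}$, $\lambda=\lambda_d$ and $\delta=\lambda_d^2$. We assume:

**(c)** $\lambda_d\to0$ and $d^{-1/2}+d^{-1}\sum_{h\le d}\rho(h)=o(\lambda_d^5)$.

Given any rate $\rho_0(h)\to0$, a single sequence $\lambda_d$ satisfies (c) for all noise laws with $\rho=O(\rho_0)$. For instance, $\lambda_d=1/\log\log d$ works whenever $\rho(h)$ decays at least like some negative power of $\log h$.

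### 3.2 The optimal limiting angle

**Theorem 3.2** *Assume (a)–(c) and $N\ge3$. Consider Case I or Case II, and let $\theta$ be given by (2).*

*(i) FRD satisfies $\operatorname{Angle}(\widehat w,v_d)\le\theta+o_P(1)$.*

*(ii) Suppose that the limit process is ergodic. Let $w_d$ be any method, possibly depending on $c$, on the law of $Z$ and on the law of the limit process. Then there are means $(\mu_d,v_d)$ with this limit process and with $\|v_d\|d^{-1/2}\to c$, such that*

$$\limsup_{d\to\infty}E\cos\operatorname{Angle}(w_d,v_d)\le\cos\theta.$$

Thus, in the ergodic case, $\theta$ is the optimal limiting angle, and not knowing the two laws costs nothing in the limit. The next theorem compares it with (1).

**Theorem 3.3** *Assume (a), (b) and $N\ge3$. Every stationary $V$ with $E(V^{(0)})^2\le c^2$ satisfies $\theta(V)\le\theta_0$. Equality holds if and only if $Z$ is a Gaussian process and $V$ has the law of $(c/\sigma)Z$.*

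We now drop the assumption that a limit process exists. Define

$$B(x)=\sup\{R(V):V\text{ stationary},\ E(V^{(0)})^2\le x\},\qquad \theta^*=\arcsin\big(B(c^2)^{1/2}/c\big).$$

We call $\vartheta$ the *minimax angle* if two conditions hold. Some method has angle at most $\vartheta+o_P(1)$ for all sequences $(\mu_d,v_d)$ with $\|v_d\|d^{-1/2}\to c$. And every method has $\limsup E\cos\operatorname{Angle}(w_d,v_d)\le\cos\vartheta$ for one of these sequences.

**Theorem 3.4** *Assume (a)–(c) and $N\ge3$.*

*(i) For all $(\mu_d,v_d)$ with $\|v_d\|d^{-1/2}\to c$, FRD satisfies $\operatorname{Angle}(\widehat w,v_d)\le\theta^*+o_P(1)$.*

*(ii) We have $\theta^*\le\theta_0$, with equality if and only if $Z$ is Gaussian.*

*(iii) The function $B$ is concave. The angle $\theta^*$ is the minimax angle if the entries of $Z$ are independent, or if $Z$ is Gaussian, or if $B$ is not affine on any neighborhood of $c^2$.*

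*In particular, MD, SVM, DWD and MDP are minimax if and only if the noise is Gaussian.*

For dependent non-Gaussian noise with $B$ affine near $c^2$, we prove only that $\theta^*$ is an upper bound.

The next result shows that three observations are needed, and that a geometric representation alone permits no improvement on (1).

**Proposition 3.5**

*(i) Let $m=n=1$. For every method there are a bounded noise with independent, identically distributed entries, and means in Case I with $\theta(V)=0$, such that $\liminf E\cos\operatorname{Angle}(w_d,v_d)\le2^{-1/2}$.*

*(ii) Assume (a) and (b). For every method there are orthogonal matrices $O_d$ and means with $\|v_d\|=cd^{1/2}$ such that, when the noise vectors are $O_dZ_a$, we have $\limsup E\cos\operatorname{Angle}(w_d,v_d)\le\cos\theta_0$.*

**Remark 3.1** The noise law need not be identifiable from the differences of the observations. Let $f$ be a symmetric density with finite fourth moment whose Fourier transform is supported in $[-1,1]$, and let $\omega>N$. The densities $f(x)\{1+\cos(\omega x+\alpha)\}$ all have mean zero. If $\varphi_\alpha$ denotes their characteristic function, the factors $e^{\pm\mathrm i\alpha}$ cancel in $\prod_a\varphi_\alpha(t_a)$ whenever $\sum_at_a=0$. So the differences carry no information on $\alpha$, yet Theorems 3.1–3.4 apply.

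## 4 Asymptotic properties of the probabilities of misclassification

To place the hyperplane, we also estimate $\Phi^\top Z_1/d$. Put $\widehat z_0=\widehat\sigma^2/m$ and

$$\widehat z(t)=\begin{cases}\widehat\psi(t_1)A[f_t],&\text{if }|r(t_1)|\ge\delta,\\ A[(X_1-X_2)f_t],&\text{otherwise.}\end{cases}$$

Form the vector $\widehat z$ from these numbers in the same way as $\widehat b$. FRD assigns $x$ to the $X$-population if

$$L(x)=\langle x-X_1,\widehat w\rangle/d+\widehat\beta^\top(\widehat z+\widehat b/2)>0.$$

**Theorem 4.1** *Assume (a)–(c), $N\ge3$ and $\|v_d\|d^{-1/2}\to c\in(0,\infty)$. The signed distance from a new datum to the hyperplane $\{L=0\}$ is*

$$d^{1/2}\Big\{\pm\frac c2\cos\operatorname{Angle}(\widehat w,v_d)+o_P(1)\Big\},$$

*with the plus sign for the $X$-population and the minus sign for the $Y$-population. Both error rates tend to zero. Moreover,*

$$\frac{\widehat\beta^\top\widehat b}{(\widehat b_0\|\widehat w\|^2/d)^{1/2}}-\cos\operatorname{Angle}(\widehat w,v_d)\xrightarrow{P}0,$$

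*so the angle achieved can be estimated from the training data.*

For any hyperplane with normal vector $w_d$, the signed distances of new data from the two populations differ by $d^{1/2}\{c\cos\operatorname{Angle}(w_d,v_d)+o_P(1)\}$. The optimality statements of Section 3 therefore also apply to the smaller of the two margins left to new data.

By comparison, MD and SVM misclassify one population when $c<\sigma|1/m-1/n|^{1/2}$ (Hall et al. (2005)). The bias corrections of Aoshima and Yata (2014) and Nakayama et al. (2017) repair the intercept, but they keep the angle $\theta_0$.

## 5 Examples

**Exponential noise.** Let the entries of $Z$ be independent centered exponential variables with variance $\sigma^2$. We show in Section 6.7 that the minimax angle satisfies

$$\tan\theta^*=\frac\sigma c\Big(\frac1{m^2}+\frac1{n^2}\Big)^{1/2},\qquad\text{whereas}\qquad\tan\theta_0=\frac\sigma c\Big(\frac1m+\frac1n\Big)^{1/2}. \tag{5}$$

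With $m=n=20$, the four classical methods would need 400 observations per class to match the worst-case guarantee of FRD. The table gives the limits in radians for $m=n=20$ and $\sigma^2=2$, the values used by Bolivar-Cime and Cordova-Rodriguez (2018).

| | $c=0.5$ | $c=1$ | $c=10$ |
|---|---|---|---|
| MD, SVM, DWD, MDP: $\theta_0$ | 0.7297 | 0.4205 | 0.0447 |
| FRD, worst case: $\theta^*$ | 0.1974 | 0.0997 | 0.0100 |

**Sparse or constant mean differences.** Those authors simulate with $v_d=(cd^{1/2},0,\dots,0)^\top$ and $v_d=c\mathbf 1_d$. Both have a constant limit process, so $R(V)=0$. Hence FRD is consistent for these vectors under (a)–(c), even with Gaussian noise. The same holds for any $v_d$ with $o(d)$ nonzero entries.

## 6 Technical details

Write $O_2(\varepsilon)$ for a random variable whose $L^2$ norm is at most a constant times $\varepsilon$. In Section 6.1 the constant depends only on $M$. Define

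$$\varphi(s)=E\,e^{\mathrm i\langle s,Z^{[0]}\rangle},\qquad\eta(s)=E\big[Z^{(0)}e^{\mathrm i\langle s,Z^{[0]}\rangle}\big],$$

so that $|\varphi|\le1$ and $|\eta|\le\sigma$. Note that $1-|K|/d=2q/d\le\varepsilon$.

### 6.1 Proof of Theorem 3.1

**Lemma 6.1** *Let $G^{(k)}=g(Z_a^{[k]})$ be complex and square integrable, and let $H$ be a random vector independent of $Z_a$. Then*

$$E\big|A[GH]-E(G^{(k)})A[H]\big|^2\le\varepsilon^2\,E|G^{(k)}|^2\;E\,A[|H|^2].$$

*Proof.* Let $C_{kl}$ be the covariance of $G^{(k)}$ and $G^{(l)}$. The left side equals $d^{-2}\sum_{k,l\in K}C_{kl}E[H^{(k)}\overline{H^{(l)}}]$, which is at most

$$d^{-2}\max_k\sum_l|C_{kl}|\;\sum_{k\in K}E|H^{(k)}|^2.$$

We always have $|C_{kl}|\le E|G^{(k)}|^2$, and $|C_{kl}|\le\rho(|k-l|-2q)E|G^{(k)}|^2$ when $|k-l|>2q$. The latter bound holds for complex functions because a real operator between Hilbert spaces has the same norm as its complexification. Summing over $l$ gives the result. $\square$

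With $q=0$, the lemma gives, for $a\ne b$,

$$\|Z_a\|^2/d=\sigma^2+O_2(\varepsilon),\qquad\langle Z_a,Z_b\rangle/d=O_2(\varepsilon),\qquad\langle Z_a,v_d\rangle/d=O_2(\varepsilon). \tag{6}$$

**Lemma 6.2** *Let $b=\Phi^\top v_d/d$ and $z=\Phi^\top Z_1/d$. Under the assumptions of Theorem 3.1,*

$$E\|\widehat b-b\|^2+E\|\widehat z-z\|^2\le C(\delta+\varepsilon^2/\delta^2).$$

*Proof.* By (6), the errors of $\widehat b_0$ and $\widehat z_0$ are $O_2(\varepsilon)$. Since $\sum\nu_j\le1$, it remains to bound the errors at a single frequency $t$.

The means cancel in $g_s$. Applying Lemma 6.1 to $Z_1$ and then to $Z_2$ gives

$$r(s)=|\varphi(s)|^2+O_2(\varepsilon),\qquad A[v_dg_s]=|\varphi(s)|^2A[v_d]+O_2(\varepsilon),\qquad A[Z_1g_s]=\eta(s)\overline{\varphi(s)}+O_2(\varepsilon).$$

Also $A[Z_{m+1}g_s]=O_2(\varepsilon)$ and $A[S]=A[v_d]+O_2(\varepsilon)$. Since $S=v_d+Z_1-Z_{m+1}$, $|r|\le1$ and $|A[v_d]|\le M^{1/2}$, we obtain

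$$p(s)=\eta(s)\overline{\varphi(s)}+O_2(\varepsilon).$$

Fix $a\in\{1,m+1\}$ and evaluate $r,p,\varphi,\eta$ at $t_a$. For $k\in K$ write $f_t^{(k)}=\exp(\mathrm i\langle t_a,Z_a^{[k]}\rangle)h^{(k)}$. Then $h$ is independent of $Z_a$ and $|h^{(k)}|=1$. By Lemma 6.1,

$$A[f_t]=\varphi A[h]+O_2(\varepsilon),\qquad A[Z_af_t]=\eta A[h]+O_2(\varepsilon),\qquad A[v_df_t]=\varphi A[v_dh]+O_2(\varepsilon). \tag{7}$$

*Above the threshold.* We have

$$pA[f_t]-r\eta A[h]=(p-\eta\overline\varphi)A[f_t]+\eta\overline\varphi\,(A[f_t]-\varphi A[h])+\eta A[h]\,(|\varphi|^2-r)=O_2(\varepsilon).$$

Dividing by $r$ and using (7),

$$\big(\widehat\psi(t_a)A[f_t]-A[Z_af_t]\big)\,1\{|r|\ge\delta\}=O_2(\varepsilon/\delta).$$

This bounds the error of $\widehat z(t)$ above the threshold. It also bounds the error of $\widehat b(t)$ in the first case of (3), because

$$A[v_df_t]=A[Sf_t]-A[Z_1f_t]+A[Z_{m+1}f_t].$$

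*Below the threshold.* We have

$$E\big[|\varphi|^2\,1\{|r|<\delta\}\big]\le\delta+E\big|r-|\varphi|^2\big|\le\delta+C\varepsilon.$$

On the event $\{|r|<\delta\}$, the error of $\widehat b(t)$ is $|A[v_df_t]|\le M^{1/2}|\varphi|+O_2(\varepsilon)$, by (7). For $a=1$, the error of $\widehat z(t)$ on this event is $|A[Z_2f_t]|$. Lemma 6.1, applied to $Z_1$ and then to $Z_2$, bounds it by $\sigma|\varphi|+O_2(\varepsilon)$.

Each mean squared error is thus at most $C(\delta+\varepsilon+\varepsilon^2/\delta^2)$. Finally, $\varepsilon\le\delta+\varepsilon^2/\delta^2$. $\square$

Let $Q(\beta)=\|\Phi\beta-v_d\|^2/d+\lambda\|\beta\|^2$ and $\Gamma=\Phi^\top\Phi/d+\lambda I$. The minimizer of $Q$ is $\Gamma^{-1}b$, and

$$\Xi:=Q(\widehat\beta)-\min Q=(\widehat b-b)^\top\Gamma^{-1}(\widehat b-b)\le\|\widehat b-b\|^2/\lambda.$$

Theorem 3.1 now follows from Lemma 6.2.

### 6.2 Proof of Theorem 3.2

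**Part (i).** We prove that

$$\|\widehat w-v_d\|^2/d\le R+o_P(1). \tag{8}$$

In the limit experiment put $F_t=\exp(\mathrm i\sum_a\langle t_a,W_a\rangle)$, where $t$ is rational and finitely supported. In Case I we use only the *zero-sum* frequencies, those with $\sum_at_a=0$. The real and imaginary parts of the $F_t$ span a dense subspace of $L^2(\mathcal F)$. Indeed, by uniqueness of Fourier transforms, a variable orthogonal to all of them has conditional mean zero given any finite set of the generating coordinates, and so it vanishes by martingale convergence. Since $u^{(0)}=V^{(0)}+e^{(0)}$ is $\mathcal F$-measurable,

$$R=\inf_F E(e^{(0)}+F)^2, \tag{9}$$

where $F$ ranges over the finite sums $\sum_j\operatorname{Re}(\alpha_jF_{t^j})$.

Fix such an $F$ and let $f=\sum_j\operatorname{Re}(\alpha_jf_{t^j})$. For large $d$ we have $u+f=\Phi\beta$, with $\|\beta\|$ independent of $d$. Moreover,

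$$\|\Phi\beta-v_d\|^2/d=\|e\|^2/d+2A[ef]+A[f^2].$$

The last two terms are finite linear combinations of averages $A[f_t]$ and $A[Z_af_t]$. Repeated use of Lemma 6.1 gives

$$A[f_t]=A[\zeta_t]\prod_b\varphi(t_b)+o_P(1),\qquad A[Z_af_t]=A[\zeta_t]\,\eta(t_a)\prod_{b\ne a}\varphi(t_b)+o_P(1),$$

where

$$\zeta_t^{(k)}=\exp\Big(\mathrm i\Big\langle\sum_{a\le N}t_a,\mu_d^{[k]}\Big\rangle+\mathrm i\Big\langle\sum_{a\le m}t_a,v_d^{[k]}\Big\rangle\Big).$$

In Case I the term in $\mu_d$ vanishes. In both cases, the definition of a limit process shows that the two averages converge to $EF_t$ and $E[Z_a^{(0)}F_t]$. Hence $\|\Phi\beta-v_d\|^2/d\to E(e^{(0)}+F)^2$ in probability. By (c), $\lambda_d\|\beta\|^2\to0$ and $E\,\Xi\to0$. Theorem 3.1 and (9) now give (8).

The best multiple of $u^{(0)}$ as a predictor of $V^{(0)}$ shows that

$$R\le\frac{\gamma\sigma^2E(V^{(0)})^2}{\gamma\sigma^2+E(V^{(0)})^2}\le\frac{\gamma\sigma^2c^2}{\gamma\sigma^2+c^2}=c^2\sin^2\theta_0<c^2. \tag{10}$$

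If $\|w-v\|<\|v\|$, then $\operatorname{Angle}(w,v)\le\arcsin(\|w-v\|/\|v\|)$. Thus (8) implies (i).

The proof of (8) is also valid along subsequences and when $c=0$. In Case I it remains valid if FRD is restricted to zero-sum frequencies, and then $\widehat w$ depends only on the differences of the observations.

**Part (ii).** Let $x=E(V^{(0)})^2$. Draw the mean difference at random as

$$v_d=(V^{(1)},\dots,V^{(d)})^\top+\{(c^2-x)d\}^{1/2}(1,0,\dots,0)^\top.$$

By the ergodic theorem, $\|v_d\|^2/d\to c^2$ almost surely and in $L^1$, and almost every realization has the limit process $V$.

In Case II put $\mu_d=(U^{(1)},\dots,U^{(d)})^\top$, so that the pair has the limit process $(U,V)$ almost surely. Let $D$ denote all the data.

In Case I let $D=(W_a-W_N)_{a<N}$, and draw $\mu_d$ independently and uniformly from a large cube. The data are equivalent to $(D,\mu_d+Z_N)$. For fixed $d$, the total variation distance between the laws of $(v_d,D,\mu_d+Z_N)$ and $(v_d,D,\mu_d)$ tends to zero as the cube grows. Choose the cube so that this distance is at most $1/d$. Up to an error $o(1)$ in the expected cosine, $w_d$ is then a randomized function of $D$.

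In both cases $D$ is $\mathcal F$-measurable. By stationarity, $E\|v_d-E[v_d\mid D]\|^2\ge dR$. Hence every randomized function $w$ of $D$ with $\|w\|\le1$ satisfies

$$E\langle w,v_d\rangle\le\big(E\|E[v_d\mid D]\|^2\big)^{1/2}\le\big(E\|v_d\|^2-dR\big)^{1/2}.$$

Since $\|v_d\|d^{-1/2}\to c$ in $L^1$, it follows that $E\cos\operatorname{Angle}(w_d,v_d)\le\cos\theta+o(1)$.

It remains to choose deterministic means. There are events, determined by $(\mu_d,v_d)$ and of probability tending to one, on which $\|v_d\|d^{-1/2}$ and the empirical law are within a deterministic $o(1)$ of their limits. For each $d$, choose a realization in this event whose expected cosine does not exceed the average over the event. This proves (ii).

### 6.3 Proof of Theorem 3.3

The inequality is (10). The equality case is a characterization of the kind studied by Kagan et al. (1965) and Akyol et al. (2012).

Equality holds in (10) exactly when $E(V^{(0)})^2=c^2$ and $E[V^{(0)}\mid\mathcal F]=c^2u^{(0)}/(c^2+\gamma\sigma^2)$. With $\kappa=c^2/(\gamma\sigma^2)$, the second condition says that

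$$E[V^{(0)}-\kappa e^{(0)}\mid\mathcal F]=0. \tag{11}$$

Assume (11). Consider zero-sum frequencies with real entries, supported in a fixed finite set, and so small that none of the characteristic functions involved vanishes. Put $\psi=\eta/\varphi$, and let $\psi_V$ be the same function for $V$. Multiply (11) by $F_t$, take expectations and divide by $EF_t$. This gives

$$\psi_V\Big(\sum_{a\le m}t_a\Big)=\kappa\Big\{\frac1m\sum_{a\le m}\psi(t_a)-\frac1n\sum_{a>m}\psi(t_a)\Big\}. \tag{12}$$

Recall that $m\ge2$ and $\psi(0)=0$. Use (12) with $(t_1,t_2,t_{m+1})=(s,s',-s-s')$ and with $(s+s',0,-s-s')$, the other components being zero. Subtracting, we get

$$\psi(s)+\psi(s')=\psi(s+s').$$

Since $\psi$ is continuous, it is linear near the origin. Differentiation at zero identifies it as $\psi(s)=\mathrm i\sum_j\operatorname{cov}(Z^{(0)},Z^{(j)})s^{(j)}$.

Now $\partial\log\varphi/\partial s^{(0)}=\mathrm i\psi$, and by stationarity the analogous formula holds for every coordinate. So each finite-dimensional characteristic function of $Z$ agrees near the origin with a centered Gaussian one. It therefore has Gaussian moments of all orders, and $Z$ is Gaussian.

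By linearity, (12) becomes $\psi_V=\kappa\gamma\psi=(c^2/\sigma^2)\psi$ near the origin. The same argument shows that $V$ has the law of $(c/\sigma)Z$.

Conversely, suppose that $Z$ is Gaussian and $V$ has this law. Then $V^{(0)}-\kappa e^{(0)}$ is uncorrelated with every entry of $u$ and with every within-class difference. These variables generate $\mathcal F$ and all are jointly Gaussian, so (11) holds.

### 6.4 Proof of Theorem 3.4

As in Pinsker (1980), the minimax value is obtained from a least favorable prior.

**Part (i).** Every subsequence has a further subsequence along which $v_d$ has a limit process $V$, and $R(V)\le B(c^2)$. Apply Theorem 3.2(i) along it.

**Part (ii).** Each expectation in (9) is a constant plus a finite linear combination of values of the characteristic functional of $V$. It is therefore affine and weakly continuous in the law of $V$. Hence $R$ is concave and upper semicontinuous.

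The stationary laws with $E(V^{(0)})^2\le x$ form a weakly compact set. So the supremum defining $B(x)$ is attained, and $B$ is concave and nondecreasing. Part (ii) follows from Theorem 3.3 and the existence of a maximizer.

**Part (iii).** By Theorem 3.2(ii), it suffices to find an ergodic maximizer. For Gaussian noise we take a copy of $(c/\sigma)Z$.

Suppose that the noise entries are independent. For any $V$, $R(V)$ is at most the error of predicting $V^{(0)}$ from coordinate zero of the differences. This error equals $R(\widetilde V)$, where $\widetilde V$ has independent entries with the law of $V^{(0)}$. So there is a maximizer with independent entries.

In the remaining case, let $V$ be a maximizer, let $V_\omega$ be its ergodic components, and let $x_\omega$ be their second moments. We claim that

$$R(V)\le E\,R(V_\omega). \tag{13}$$

Take $v_d=(V^{(1)},\dots,V^{(d)})^\top$. Let $\widetilde w$ be the zero-sum version of FRD, projected onto the ball of radius $\|u\|$ about the origin. It is a function of the differences, so $E\|\widetilde w-v_d\|^2/d\ge R(V)$.

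Almost every realization of $v_d$ has the limit process $V_\omega$ and satisfies $\|v_d\|^2/d\to x_\omega$. For such a realization $\|u\|^2/d\to x_\omega+\gamma\sigma^2$, so $v_d$ lies in the ball with probability tending to one. Thus (8) holds for $\widetilde w$ with $R=R(V_\omega)$. The losses are bounded by $2(\|u\|^2+\|v_d\|^2)/d$, which is uniformly integrable. Taking expectations proves (13).

If $x_\omega\le c^2$ almost surely, (13) shows that almost every component is a maximizer. Otherwise, since $Ex_\omega\le c^2$, the variable $x_\omega$ falls on each side of $c^2$ with positive probability. Let $\ell$ be a supporting line of $B$ at $c^2$; it is nondecreasing. Then

$$B(c^2)=R(V)\le E\,B(x_\omega)\le E\,\ell(x_\omega)\le B(c^2).$$

So $B=\ell$ at points on both sides of $c^2$, and by concavity between them. This contradicts the assumption that $B$ is not affine near $c^2$.

### 6.5 Proof of Proposition 3.5

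**Part (i).** Let $\xi,\xi'$ be independent random signs. Let $P$ and $P'$ be independent vectors with independent entries distributed as $\xi-\xi'$ and $\sqrt2(\xi-\xi')$, respectively.

In the first model, $v_d=P$ and the noise entries are distributed as $\sqrt2\,\xi$. In the second, $v_d=P'$ and they are distributed as $\xi$. In both we may write $X_1-Y_1=P+P'$. Since $\sqrt2$ is irrational, this sum determines $P$ and $P'$, so $\theta(V)=0$ in both models.

Draw $\mu_d$ from the same large cube in both models. As in Section 6.2, up to $o(1)$ the method is the same randomized function $w$ of $P+P'$. The angle between $P$ and $P'$ tends to $\pi/2$, so

$$E\cos\operatorname{Angle}(w,P)+E\cos\operatorname{Angle}(w,P')\le\sqrt2+o(1).$$

One of the two terms has lower limit at most $2^{-1/2}$. Deterministic means are chosen as before.

**Part (ii).** Let $\kappa=c^2/(\gamma\sigma^2)$. Take orthogonal class means with squared norms $\kappa d/m$ and $\kappa d/n$, so that $\|v_d\|^2=c^2d$. Let $\Pi$ be the projection onto the span of the observations.

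By (6), the Gram matrix of the observations, divided by $d$, converges to a block diagonal matrix with blocks $\sigma^2I+(\kappa/m)\mathbf 1\mathbf 1^\top$ and $\sigma^2I+(\kappa/n)\mathbf 1\mathbf 1^\top$. Also $\langle X_i,v_d\rangle/d\to\kappa/m$ and $\langle Y_j,v_d\rangle/d\to-\kappa/n$. Therefore

$$\frac{\|\Pi v_d\|^2}{\|v_d\|^2}\xrightarrow{P}\frac{\kappa}{\kappa+\sigma^2}=\cos^2\theta_0.$$

Rotate all the data by an independent Haar orthogonal matrix $O$, and let $w$ be the normalized output of the method. Given the original data, $O(2\Pi-I)$ is also Haar distributed. It produces the same rotated data and reverses the sign of $O(v_d-\Pi v_d)$. Hence

$$E\langle w,Ov_d\rangle=E\langle w,O\Pi v_d\rangle\le E\|\Pi v_d\|.$$

Choose a value $O_d$ at which the expected cosine is at most its average over $O$.

### 6.6 Proof of Theorem 4.1

Theorem 3.1 with $\beta=0$ gives $\lambda_d\|\widehat\beta\|^2=O_P(1)$. By Lemma 6.2 and (c), both $\widehat\beta^\top(\widehat b-b)$ and $\widehat\beta^\top(\widehat z-z)$ are $o_P(1)$. Thus

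$$\widehat\beta^\top\widehat b=\langle\widehat w,v_d\rangle/d+o_P(1),\qquad\widehat\beta^\top\widehat z=\langle\widehat w,Z_1\rangle/d+o_P(1). \tag{14}$$

By (8), (10) and a subsequence argument, $\|\widehat w-v_d\|d^{-1/2}\le c\sin\theta_0+o_P(1)$. So $\|\widehat w\|d^{-1/2}$ is bounded above and away from zero in probability, and $\cos\operatorname{Angle}(\widehat w,v_d)\ge\cos\theta_0-o_P(1)$.

The noise $Z_0$ of a new datum is independent of $\widehat w$. By Lemma 6.1, applied conditionally on $\widehat w$, we have $\langle Z_0,\widehat w\rangle/d=o_P(1)$. Together with (14), this shows that the value of $L$ at the new datum is $\pm\langle\widehat w,v_d\rangle/(2d)+o_P(1)$. The signed distance is $dL/\|\widehat w\|$, which gives the first two assertions. The last follows from (14) and $\widehat b_0\to c^2$.

### 6.7 Proof of (5)

By Section 6.4, it suffices to consider one coordinate. By lack of memory, the minimum of $m$ independent exponential variables with scale $\sigma$ is exponential with scale $\sigma/m$, and it is independent of their differences. So all the information on $V^{(0)}$ is in $\min_iX_i^{(0)}-\min_jY_j^{(0)}$.

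Up to a known constant, this statistic is $V^{(0)}+\xi$, where $\xi$ is centered and infinitely divisible with variance $\tau^2=\sigma^2(m^{-2}+n^{-2})$. Linear prediction gives $B(c^2)\le c^2\tau^2/(c^2+\tau^2)$.

For equality, let $\Lambda$ be a Lévy process with $\Lambda_1$ distributed as $\xi$, and let $V^{(0)}$ have the law of $\Lambda_a$ with $a=c^2/\tau^2$. Since $E[\Lambda_a\mid\Lambda_{a+1}]=a\Lambda_{a+1}/(a+1)$, linear prediction is optimal for this prior. Hence $\tan\theta^*=\tau/c$.

## 7 Conclusions

For stationary $\rho$-mixing noise with finite fourth moment and $m+n\ge3$, the common limiting angle of MD, SVM, DWD and MDP is minimax only when the noise is Gaussian. For means with an ergodic limit process, the optimal angle is given by the prediction error in (2). FRD attains it without knowledge of either law, given a bound on the mixing rate, because the many variables supply the information about the noise that the few observations cannot.

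The optimality results are limits as $d\to\infty$, and we have not studied the numerical behavior of FRD in moderate dimensions. We do not know whether the bound on the mixing rate can be removed from the tuning, or whether $\theta^*$ is minimax for dependent noise when $B$ is affine near $c^2$.

## References

Ahn, J. and Marron, J. S. (2010). The maximal data piling direction for discrimination. *Biometrika*, 97:254–259.

Ahn, J., Marron, J. S., Muller, K. M., and Chi, Y. (2007). The high-dimension, low-sample-size geometric representation holds under mild conditions. *Biometrika*, 94:760–766.

Akyol, E., Viswanatha, K., and Rose, K. (2012). On conditions for linearity of optimal estimation. *IEEE Trans. Inform. Theory*, 58:3497–3508.

Aoshima, M. and Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. *Ann. Inst. Stat. Math.*, 66:983–1010.

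Bolivar-Cime, A. and Cordova-Rodriguez, L. M. (2018). Binary discrimination methods for high dimensional data with a geometric representation. *Comm. Statist. Theory Methods*, 47:2720–2740.

Bolivar-Cime, A. and Marron, J. S. (2013). Comparison of binary discrimination methods for high dimension low sample size data. *J. Multivar. Anal.*, 115:108–121.

Evdokimov, K. and White, H. (2012). Some extensions of a lemma of Kotlarski. *Econometric Theory*, 28:925–932.

Greenshtein, E. and Park, J. (2009). Application of non parametric empirical Bayes estimation to high dimensional classification. *J. Mach. Learn. Res.*, 10:1687–1704.

Hall, P., Marron, J. S., and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Statist. Soc. B*, 67:427–444.

Hall, P. and Pham, T. (2010). Optimal properties of centroid-based classifiers for very high-dimensional data. *Ann. Statist.*, 38:1071–1093.

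Huang, H. and Yang, Q. (2019). Large dimensional analysis of general margin based classification methods. arXiv:1901.08057.

Ignatiadis, N., Saha, S., Sun, D. L., and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *J. Am. Statist. Ass.*, 118:987–999.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 37:1647–1684.

Johns, M. V. (1957). Non-parametric empirical Bayes procedures. *Ann. Math. Statist.*, 28:649–669.

Kagan, A. M., Linnik, Yu. V., and Rao, C. R. (1965). On a characterization of the normal law based on a property of the sample average. *Sankhyā A*, 27:405–406.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.*, 20:69–76.

Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivar. Anal.*, 65:139–165.

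Mai, X. and Liao, Z. (2019). High dimensional classification via regularized and unregularized empirical risk minimization: precise error and optimal loss. arXiv:1905.13742.

Marron, J. S., Todd, M. J., and Ahn, J. (2007). Distance-weighted discrimination. *J. Am. Statist. Ass.*, 102:1267–1271.

Nakayama, Y., Yata, K., and Aoshima, M. (2017). Support vector machine and its bias correction in high-dimension, low-sample-size settings. *J. Stat. Plan. Inference*, 191:88–100.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, 16:120–133.

Raphan, M. and Simoncelli, E. P. (2011). Least squares estimation without priors or supervision. *Neural Comput.*, 23:374–420.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 131–148.

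Vapnik, V. N. (1995). *The Nature of Statistical Learning Theory*. Springer.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. J. (2005). Universal discrete denoising: known channel. *IEEE Trans. Inform. Theory*, 51:5–28.

Zhang, R. and Weissman, T. (2005). Discrete denoising for channels with memory. *Commun. Inf. Syst.*, 5:257–288.
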